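# A GLOBALLY CONVERGENT PROJECTION METHOD FOR NONLINEAR SAMPLING OF SPARSE SIGNALS BELOW THE NYQUIST RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real trigonometric polynomial of degree $N$ with $s$ nonzero coefficients passes through a known memoryless nonlinearity $M$ and an ideal low-pass filter, and is then sampled. We assume that the difference quotients of $M$ lie in an interval $[a,b]$ with $a>0$. The function $M$ need not be differentiable or close to linear. We propose a projection method with a self-adaptive $\ell_1$ radius and prove that, for each fixed signal, with high probability it converges globally and linearly to that signal from $O((b/a)^2s\log^6N)$ random samples. The reconstruction is stable under noise and imperfect sparsity.

In contrast with the linear case, the same samples cannot serve all signals. For every non-affine $M$ in this class, and $\log N\le m\le N^{1/10}$, stable recovery of all $s$-sparse signals from $m$ random samples requires $m\gtrsim s^2/\log N$. The exponent $2$ is sharp for bounded signals when $M'$ is Lipschitz. Finally, for signals of degree at most $N/2$, sampling in short bursts restores a bound nearly linear in $s$, simultaneously for all signals and all $M$ in the class.

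## 1. Introduction

This paper concerns nonlinear equations $F(x)=y$ whose solution $x^\dagger$ is sparse, and for which only data $y^\delta$ with an error of size at most $\delta$ are given. A common model is

$$
\min_{x\in B_R}\|F(x)-y^\delta\|^2,\qquad B_R=\{x:\|x\|_1\le R\}. \tag{1}
$$

Daubechies, Fornasier and Loris [4] treated (1) for linear $F$ by gradient steps followed by the projection $P_R$ onto $B_R$. Teschke and Borries [19] passed to nonlinear $F$ with an iteration of the form

$$
x^{n+1}=P_R\big(x^n+\gamma_nF'(x^{n+1})^*(y^\delta-F(x^n))\big). \tag{2}
$$

Han, Jia, Song and Wang [10] made the step size self-adaptive and weakened the differentiability assumption.

The theorems in [10, 19] concern accumulation points that satisfy the first-order condition for (1). They do not say whether the desired signal is found, how quickly, or from how many data. The choice of $R$ is also left open. Both papers test their methods on nonlinear sampling [6], where a signal is distorted pointwise before it is filtered and sampled. We answer these questions for that problem when the distortion is increasing and the signal is periodic and sparse in frequency.

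Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized Lebesgue measure. Let $N\ge2$ and $d=2N+1$, and let $\{\phi_\lambda\}$ be the orthonormal system $1,\sqrt2\cos kt,\sqrt2\sin kt$, $1\le k\le N$. Write $f_x=\sum_\lambda x_\lambda\phi_\lambda$ for $x\in\mathbb R^d$. The ideal low-pass filter $\Pi_N$ is the orthogonal projection onto trigonometric polynomials of degree at most $N$. Throughout, $M:\mathbb R\to\mathbb R$ satisfies

$$
0<a\le\frac{M(\xi)-M(\xi')}{\xi-\xi'}\le b\quad(\xi\ne\xi'),\qquad \kappa:=b/a. \tag{3}
$$

Given sampling times $t_1,\dots,t_m$, the forward operator is

$$
F(x)=\big((\Pi_NM(f_x))(t_j)\big)_{j=1}^m. \tag{4}
$$

Two special cases are classical. If $d$ distinct samples are taken, which is the Nyquist rate, then $\Pi_NM(f_{x^\dagger})$ is known. The iteration of Landau and Miranker [13],

$$
f^{n+1}=f^n+b^{-1}\Pi_N\big(M(f_{x^\dagger})-M(f^n)\big), \tag{5}
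$$

is then a contraction and recovers the signal. If instead $M$ is linear, then $O(s\log^4N)$ random samples suffice for all $s$-sparse signals at once [3, 17].

Neither result applies to (4) with $m\ll N$. The filter prevents us from inverting $M$ sample by sample. The filtered signal is also no longer $s$-sparse: a quadratic term alone can turn $s$ frequencies into a number of order $s^2$.

The deterministic theories of nonlinear compressed sensing [2, 7, 18] assume isometry-type properties of $F$, together with conditions such as a small deviation from linearity or rapid decay of the coefficients. Componentwise nonlinearities acting on the coefficients or on the finished measurements are treated in [20]. Strong nonlinearities are allowed in [8, 12, 16], but they act after the linear measurements have been taken. In that setting, with subgaussian measurements, a guarantee for all signals often costs about as much as a guarantee for one [8]. We know of no earlier recovery theorem for (4), under (3) alone, with a number of samples nearly linear in $s$.

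Our results are as follows.

* **Recovery of each signal.** If $C\kappa^2s\log^6N\le m\le N$ and the times are random, then for each fixed $M$ and $s$-sparse $x^\dagger$, with high probability, our method converges linearly to $x^\dagger$ from every starting point. For noisy data and a general $x^\dagger$, the final error is $O(\delta/a+\sigma_s(x^\dagger)/\sqrt s)$, where $\sigma_s$ is the $\ell_1$ distance to the $s$-sparse vectors (Theorems 3.2 and 3.3(i)).
* **A quadratic barrier for recovery of all signals.** For every non-affine $M$, any $m\ge\log N$ sufficiently separated samples nearly fail to distinguish two signals of sparsity $O(\sqrt{m\log N})$ (Theorem 4.2). For $m\le N^{1/10}$, random sampling therefore needs $m\gtrsim s^2/\log N$ to recover all $s$-sparse signals stably (Corollary 4.3). Up to logarithms this many samples suffice, if $M'$ is Lipschitz and the signals are bounded (Theorem 3.3(ii)).
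* **A design that removes the barrier.** For signals of degree at most $N/2$, a total of $O(\kappa^2s\log^5N)$ samples, taken in bursts of length $O(\log N)$, serves all signals and all $M$ satisfying (3) simultaneously (Theorem 3.4).

Section 2 contains the probabilistic and analytic tools. Section 3 presents the algorithm and proves the recovery theorems. The lower bound is proved in Section 4, and Section 5 summarizes the results and their limits.

## 2. Preliminaries

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$ for vectors and to $L^2(\mathbb T)$ for functions. The letter $C$ denotes absolute constants, and $C_M,c_M$ denote positive constants depending only on $M$. We use the standard bounds

$$
\|f_x\|_\infty\le\sqrt2\|x\|_1,\qquad \|\Pi_Ng\|_\infty\le\Lambda_N\|g\|_\infty,\qquad \|\Pi_Ng\|_\infty\le d\|g\|_{L^1}, \tag{6}
$$

where the Lebesgue constant satisfies $1\le\Lambda_N\le\min\{d,C\log N\}$. Condition (3) gives

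$$
\big|\xi-b^{-1}(M(w+\xi)-M(w))\big|\le(1-1/\kappa)|\xi|. \tag{7}
$$

Splitting the coordinates into the $s$ largest ones of $x$ and the rest gives

$$
\|x\|_1-\|x+z\|_1\le2\sqrt s\|z\|+2\sigma_s(x)-\|z\|_1. \tag{8}
$$

The soft-shrinkage $S_\tau(\xi)=\operatorname{sign}(\xi)(|\xi|-\tau)_+$ acts componentwise on vectors. We also use the kernels

$$
K_{n,k}(t)=\left(\frac{\sin(nt/2)}{n\sin(t/2)}\right)^{2k}.
$$

These are trigonometric polynomials of degree $k(n-1)$, with

$$
K_{n,k}(0)=1,\qquad 0\le K_{n,k}(t)\le\min\{1,(\pi/(n|t|))^{2k}\}\quad(|t|\le\pi). \tag{9}
$$

We say that a class $\mathcal G\subset C(\mathbb T)$ *has entropy $H$* if its members are bounded by $1$ and, for every $0<\varepsilon\le1/2$, it can be covered by at most $\exp(H/\varepsilon^2)$ uniform balls of radius $\varepsilon$. The first lemma is a version of the chaining arguments used for subsampled Fourier matrices [11, 17]. We include the proof because our classes are not linear.

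**Lemma 2.1.** *Let $m\ge4$, and let $\mathcal G$ have entropy $H\ge\log m$. Let $t_1,\dots,t_m$ be independent and uniform on $\mathbb T$, and put $\|g\|_m^2=m^{-1}\sum_jg(t_j)^2$. With probability at least $1-e^{-H}$,*

$$
\big|\|g\|_m-\|g\|\big|\le72\lceil\log_2m\rceil\sqrt{H/m}\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* Write $E$ for the integral and $E_m$ for the sample mean. We use a self-normalized inequality of the type in [1]. Since $e^{w-w^2/2}\le1+w+w^2/2$ for real $w$, a bounded function $Y$ satisfies

$$
E\exp(\lambda Y-\lambda^2Y^2/2)\le\exp(\lambda EY+\lambda^2EY^2/2).
$$

Apply Markov's inequality to $Y$ and to $-Y$. For $\lambda,u>0$, with probability at least $1-2e^{-u}$,

$$
|E_mY-EY|\le\frac\lambda2(E_mY^2+EY^2)+\frac u{\lambda m}. \tag{10}
$$

Let $K=\lceil\log_2m\rceil$, and fix a covering of radius $2^{-k}$ for each $1\le k\le K$. Given $g\in\mathcal G$, take the center of a ball containing $g$, apply $S_{2^{-k}}$ to it pointwise, and call the result $g_k$. Put $g_0=0$. Then $g_k(t)$ lies between $0$ and $g(t)$, and $|g-g_k|\le2^{1-k}$. Hence

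$$
Y_k:=g_k^2-g_{k-1}^2\quad\text{satisfies}\quad|Y_k|\le8\cdot2^{-k}|g|.
$$

There are at most $\exp(2H4^k)$ possible functions $Y_k$. Apply (10) to all of them, with $u=4H4^k$ and $\lambda=\alpha4^k$, for every $\alpha\in\{1,2^{-1},\dots,2^{-K}\}$. The total failure probability is at most $2K(K+1)e^{-8H}\le e^{-H}$.

Put $\beta=\sqrt{H/m}$ and $\sigma=\|g\|_m+\|g\|\le2$. If $\sigma\le\beta$, the assertion is clear. Otherwise one of the values $\alpha$ lies in $[\beta/\sigma,2\beta/\sigma]$, and

$$
|E_mY_k-EY_k|\le32\alpha\sigma^2+4\beta^2/\alpha\le68\beta\sigma.
$$

The remainder satisfies $0\le g^2-g_K^2\le4|g|/m$, so it contributes at most $4\beta\sigma$. Thus $|\|g\|_m^2-\|g\|^2|\le72K\beta\sigma$. Divide by $\sigma$. ∎

Exact recovery requires a single sampling set to work at every distance from the solution. A Lipschitz function can look different at each of these infinitely many scales. The next lemma shows that, on average over the base point, the scales fall into a bounded number of groups. It is a form of quantitative differentiation in the spirit of Dorronsoro [5]. Put

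$$
Q_\rho(w,\xi)=\frac{M(w+\rho\xi)-M(w)}{b\rho},\qquad \rho>0,\ |\xi|\le1,
$$

$$
E_{\rho,\rho'}(w)=\sup_{|\xi|\le1}|Q_\rho(w,\xi)-Q_{\rho'}(w,\xi)|.
$$

The function $Q_\rho(w,\cdot)$ is $1$-Lipschitz and vanishes at $0$. For $\rho'<\rho$, the triangle inequality gives $E_{\rho,\rho'}\le2(1-\rho'/\rho)$. Therefore

$$
E_{\rho,\rho'}\le2\min\{1,|\log(\rho/\rho')|\}. \tag{11}
$$

**Lemma 2.2.** *Let $I$ be an interval of length $\ell$, and let $0<\eta\le1/2$. There is a partition of $(0,\ell]$ into at most $C\eta^{-6}$ intervals such that*

$$
\frac1\ell\int_IE_{\rho,\rho'}(w)\,dw\le\eta
$$

*whenever $\rho,\rho'$ belong to the same interval.*

*Proof.* Let $g$ equal $M'/b$ on the concentric interval of length $3\ell$, and zero elsewhere. For $w\in I$ and $\rho\le\ell$,

$$
Q_\rho(w,\xi)=\int_0^\xi g(w+\rho v)\,dv.
$$

The right side is obtained from $g$ by the Fourier multiplier $\int_0^\xi e^{i\rho v\omega}dv$. This multiplier has modulus at most $\min\{1,2/|\rho\omega|\}$, and it differs from $\xi$ by at most $|\rho\omega|$.

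Put $\nu=\eta^2/110$ and $J=\lceil\nu^{-2}\rceil$. Choose $0=\omega_0<\dots<\omega_J=\infty$ so that each band $\omega_i\le|\omega|<\omega_{i+1}$ carries the fraction $1/J$ of $\int|\widehat g|^2$.

Consider first the scales in $[\nu/\omega_i,1/(\nu\omega_i)]$, $0<i<J$. Cut these ranges into pieces of logarithmic length at most $\eta/2$. There are at most $C\eta^{-6}$ pieces, and (11) applies on each.

Every other scale satisfies $\rho\omega_i<\nu$ and $\rho\omega_{i+1}>1/\nu$ for some $i$. For each $i$, these conditions define an interval. For two scales in it, the multipliers differ by at most $2$ on the $i$-th band and by at most $4\nu$ elsewhere. By Plancherel's theorem and the Cauchy–Schwarz inequality, for each fixed $\xi$,

$$
\frac1\ell\int_I|Q_\rho(w,\xi)-Q_{\rho'}(w,\xi)|\,dw\le\frac{6\nu\|g\|_{L^2(\mathbb R)}}{\sqrt\ell}\le11\nu.
$$

The integrand is $2$-Lipschitz in $\xi$, and $[-1,1]$ has an $\eta/4$-net with at most $5/\eta$ points. The mean of the supremum over $\xi$ is therefore at most $\eta/2+55\nu/\eta=\eta$. ∎

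Let $\mathcal U=\{f_h:\|h\|_1\le1/\sqrt2\}$. For a fixed signal $f=f_{x^\dagger}$, define

$$
\mathcal G(M,x^\dagger)=\Big\{\alpha\Lambda_N^{-1}\Pi_N[Q_\rho(f,u)]+\beta u':\ \rho>0,\ u,u'\in\mathcal U,\ |\alpha|+|\beta|\le1\Big\},
$$

where $Q_\rho(f,u)$ is the function $t\mapsto Q_\rho(f(t),u(t))$.

**Lemma 2.3.** *The classes $\mathcal U$ and $\mathcal G(M,x^\dagger)$ have entropy $C\log^2N$. The constant does not depend on $M$ or $x^\dagger$.*

*Proof.* Both classes are bounded by $1$, by (6). Fix $0<\varepsilon\le1/2$.

*Step 1: the class $\mathcal U$.* We use Maurey's empirical method. Each $u\in\mathcal U$ is the mean of a random function taking values among the $\pm\phi_\lambda/\sqrt2$. By Hoeffding's inequality, some average of $n=\lceil8\varepsilon^{-2}\log(17N)\rceil$ such functions is within $\varepsilon/2$ of $u$ at $8N$ equispaced points. By Bernstein's inequality for trigonometric polynomials, it is within $\varepsilon$ everywhere. These averages belong to $\mathcal U$, and there are at most $(2d)^n$ of them.

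It remains to control $\rho$. We will divide $(0,\infty)$ into at most $e^{C/\varepsilon}+(N/\varepsilon)^C$ groups so that any two scales in one group satisfy

$$
\|E_{\rho,\rho'}\circ f\|_\infty\le\varepsilon\qquad\text{or}\qquad\|E_{\rho,\rho'}\circ f\|_{L^1}\le\varepsilon/d. \tag{12}
$$

*Step 2: large scales.* Let $\bar\rho=8(\max f-\min f)/\varepsilon$. If $\rho\ge\bar\rho$, then

$$
|Q_\rho(f(t),\xi)-Q_\rho(f(0),\xi)|\le\varepsilon/4.
$$

The $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ can be divided into $e^{C/\varepsilon}$ sets of uniform diameter at most $\varepsilon/2$. Group the scales according to the set containing $Q_\rho(f(0),\cdot)$. This gives the first alternative in (12). If $f$ is constant, all scales have now been treated.

*Step 3: small scales.* Suppose that $f$ is not constant. Then

$$
|f'(t)|=c\prod_j|e^{it}-z_j|
$$

with $c>0$ and at most $2N$ complex numbers $z_j$. Put $\eta=\varepsilon/(6d)$ and $\zeta=\eta/N$. Divide $\mathbb T$ into equal arcs of length between $\zeta/(8N)$ and $\zeta/(4N)$.

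Call an arc bad if $|e^{it}-z_j|<\zeta$ for some $j$ and some point $t$ of the arc. All its points then satisfy $|e^{it}-z_j|<2\zeta$. The bad arcs therefore have total normalized measure at most $2N\zeta=2\eta$.

On any other arc, $|(\log|f'|)'|\le2N/\zeta$, so $|f'|$ varies by a factor less than $2$. Comparing the factors in the product also gives

$$
|f'|\ge(\zeta/3)^{2N}\|f'\|_\infty
$$

there. Since $\max f-\min f\le\pi\|f'\|_\infty$, the function $f$ maps such an arc monotonically onto an interval $I$ whose length $\ell$ satisfies

$$
\log(\bar\rho/\ell)\le CN\log(N/\varepsilon).
$$

Partition $(0,\ell]$ by Lemma 2.2, and cut $(\ell,\bar\rho)$ into intervals of logarithmic length at most $\eta/2$. For two scales in the same interval, the mean of $E_{\rho,\rho'}\circ f$ over this arc is at most $2\eta$.

Now take the common refinement of these partitions over all arcs that are not bad. They are partitions of a line into intervals, so the numbers of endpoints add. The refinement has at most $(N/\varepsilon)^C$ intervals. On each of them,

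$$
\|E_{\rho,\rho'}\circ f\|_{L^1}\le2\eta+2\cdot2\eta=\varepsilon/d.
$$

This proves (12).

*Step 4: conclusion.* By (6) and (12), replacing $\rho$ by a representative of its group changes $\Lambda_N^{-1}\Pi_N[Q_\rho(f,u)]$ uniformly by at most $\varepsilon$. Replacing $u$ by a point of the net from Step 1 has the same effect. Discretize $u',\alpha,\beta$ as well. We obtain a covering of radius $C\varepsilon$ whose cardinality has logarithm at most $C\varepsilon^{-2}\log^2N$. Rescaling $\varepsilon$ finishes the proof. ∎

## 3. The algorithm and its convergence

A *design* consists of sampling times $t_j$ and weights $\mu_j\ge0$ with $\sum_j\mu_j\le1$. Put

$$
\langle r,r'\rangle_\mu=\sum_j\mu_jr_jr'_j,\qquad\|r\|_\mu^2=\langle r,r\rangle_\mu.
$$

For functions, the same notation refers to their values at the $t_j$. The data satisfy $\|y^\delta-F(x^\dagger)\|_\mu\le\delta$.

The coefficient space $X$ is $\mathbb R^d$, except in Section 3.4, where it is a coordinate subspace. Define the linear map $A^*:\mathbb R^m\to X$ by

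$$
\langle A^*r,z\rangle=\langle r,f_z\rangle_\mu\qquad(z\in X).
$$

Thus $A^*$ is a discrete Fourier sum and does not depend on $M$.

### 3.1. Algorithm description and properties

For an integer $s\ge1$, put

$$
\theta=\frac1{384\kappa\sqrt s}.
$$

**Algorithm 3.1.** A projection method with self-adaptive radius.

1. Choose $x^0\in X$ and $\rho_0>0$. Put $\rho_n=\rho_0(1+\frac1{2\kappa})^{-n/2}$ and $\tau_n=12\theta\rho_n$. Set $n=0$.
2. Compute the trial point
$$
\widetilde x=S_{\tau_n}\big(x^n+b^{-1}A^*(y^\delta-F(x^n))\big). \tag{13}
$$
3. If $\|\widetilde x-x^k\|\le2\rho_k$ for all $k\le n$, set $x^{n+1}=\widetilde x$, increase $n$, and go to Step 2. Otherwise stop, and define all later iterates to equal $x^n$.

**Remark 1.** The method compares with (2) as follows.

* Step (13) is the projection onto the $\ell_1$ ball of radius $\|\widetilde x\|_1$; see [4]. The radius is produced by the iteration. Decreasing thresholds are familiar from continuation methods [9].
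* The adjoint derivative is replaced by the fixed map $A^*$, as in (5) and in the GLM-tron of [12]. Each step is explicit and uses one evaluation of $F$.
* Step 3 is Lepskii's balancing principle [14]. It makes knowledge of $\delta$ and $\sigma_s(x^\dagger)$ unnecessary.
* The inputs are $a$, $b$, a sparsity level $s$ that the design can support, and a bound $\rho_0$ for the initial error. Overestimating $\rho_0$ affects only the iteration count, and only logarithmically.

For $h,z\in X$, abbreviate

$$
n_1=\|h\|_1+\|z\|_1,\qquad n_2=\|h\|+\|z\|.
$$

We call a design *$s$-admissible at $(M,x^\dagger)$* if, for all $h,z\in X$,

$$
\|f_z\|_\mu\le\|z\|+\theta\|z\|_1, \tag{14}
$$

$$
\big\langle h-b^{-1}A^*(F(x^\dagger+h)-F(x^\dagger)),z\big\rangle\le(1-1/\kappa)\|h\|\|z\|+\theta n_1n_2+\theta^2n_1^2. \tag{15}
$$

These inequalities are verified in Sections 3.3 and 3.4. Put

$$
\rho_*=\max\{32\delta/a,\ \sigma_s(x^\dagger)/\sqrt s\},\qquad V_n(h)=\|h\|^2+\tau_n\|h\|_1.
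$$

**Lemma 3.1.** *Let the design be $s$-admissible at $(M,x^\dagger)$. If $\rho_n\ge\rho_*$ and $V_n(x^n-x^\dagger)\le\rho_n^2$, then the trial point satisfies $V_{n+1}(\widetilde x-x^\dagger)\le\rho_{n+1}^2$.*

*Proof.* Write $\rho=\rho_n$, $\tau=\tau_n$, $V=V_n$ and $\varepsilon=1/(2\kappa)\le1/2$. Put

$$
h=x^n-x^\dagger,\qquad\widetilde z=\widetilde x-x^\dagger,\qquad p=h+b^{-1}A^*(y^\delta-F(x^n)).
$$

Since $\widetilde x=S_\tau(x^\dagger+p)$, the vector $p-\widetilde z$ is a subgradient of $\tau\|\cdot\|_1$ at $\widetilde x$. Hence

$$
\|\widetilde z\|^2\le\langle p,\widetilde z\rangle+\tau(\|x^\dagger\|_1-\|\widetilde x\|_1).
$$

Use (8), the identity $2\tau\sqrt s=\varepsilon\rho/8$, and $\sigma_s(x^\dagger)\le\rho\sqrt s$. For $z=\widetilde z$ this gives

$$
V(z)\le\langle p,z\rangle+\frac{\varepsilon\rho}8(\|z\|+\rho). \tag{16}
$$

Multiplying by $\lambda$ shows that (16) also holds for $z=\lambda\widetilde z$ with $0<\lambda\le1$. Choose the largest such $\lambda$ for which $V(z)\le\rho^2$.

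Then $\|h\|,\|z\|\le\rho$ and $\theta\|h\|_1,\theta\|z\|_1\le\rho/12$. Therefore

$$
\theta n_1n_2+\theta^2n_1^2\le3\rho\theta n_1=\tau n_1/4.
$$

By (14), the data error contributes at most $2\rho\delta/b\le\varepsilon\rho^2/8$ to $\langle p,z\rangle$. Inserting (15) into (16) gives

$$
V(z)\le\frac{1-\varepsilon}2(\|h\|^2+\|z\|^2)+\frac{\tau n_1}4+\frac{3\varepsilon\rho^2}8.
$$

After rearranging,

$$
(1+\varepsilon)\|z\|^2+\tfrac32\tau\|z\|_1\le(1-\varepsilon)\|h\|^2+\tfrac12\tau\|h\|_1+\tfrac34\varepsilon\rho^2.
$$

The left side is at least $(1+\varepsilon)V(z)$. The right side is at most $(1-\varepsilon)V(h)+\frac34\varepsilon\rho^2\le\rho^2$. Thus

$$
V(z)\le\frac{\rho^2}{1+\varepsilon}=\rho_{n+1}^2<\rho^2.
$$

Maximality forces $\lambda=1$, and $V_{n+1}\le V_n$ gives the assertion. ∎

### 3.2. Global convergence

**Theorem 3.2.** *Let the design be $s$-admissible at $(M,x^\dagger)$, and let $\|y^\delta-F(x^\dagger)\|_\mu\le\delta$.*

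*(i) For every $x^0\in X$ and every positive $\rho_0\ge2\|x^0-x^\dagger\|_1$, the whole sequence generated by Algorithm 3.1 converges, and*

$$
\|x^n-x^\dagger\|\le\max\left\{\rho_0\Big(1+\frac1{2\kappa}\Big)^{-n/2},\ \frac{96\,\delta}a,\ \frac{3\sigma_s(x^\dagger)}{\sqrt s}\right\}\qquad(n\ge0).
$$

*In particular, it converges linearly to $x^\dagger$ if $x^\dagger$ is $s$-sparse and $\delta=0$.*

*(ii) If $x^\dagger$ is $s$-sparse and $R=\|x^\dagger\|_1$, then for every $x^0\in B_R\cap X$ the fixed-radius iteration*

$$
x^{n+1}=P_R\big(x^n+b^{-1}A^*(y^\delta-F(x^n))\big)
$$

*satisfies*

$$
\|x^n-x^\dagger\|\le\Big(1-\frac1{2\kappa}\Big)^n\|x^0-x^\dagger\|+\frac{4\delta}a.
$$

*Proof.* (i) The choice of $\rho_0$ gives $V_0(x^0-x^\dagger)\le\rho_0^2$. Let $n_*$ be the first index with $\rho_{n_*}<\rho_*$, with $n_*=\infty$ if $\rho_*=0$.

We argue by induction for $n<n_*$. By Lemma 3.1, the trial point is within $\rho_{n+1}$ of $x^\dagger$. It is therefore within $\rho_{n+1}+\rho_k\le2\rho_k$ of each earlier iterate $x^k$, and is accepted. Thus $\|x^n-x^\dagger\|\le\rho_n$ for $n\le n_*$.

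By Step 3, every later iterate is within $2\rho_{n_*}$ of $x^{n_*}$, and hence within $3\rho_*$ of $x^\dagger$. Step 3 also shows that the sequence is either eventually constant or Cauchy.

(ii) We follow the cone argument used for linear problems in [15]. Define $h$ and $p$ as in Lemma 3.1, and let $z=x^{n+1}-x^\dagger$. The projection inequality gives $\|z\|^2\le\langle p,z\rangle$. By (8), $\|h\|_1\le2\sqrt s\|h\|$ and $\|z\|_1\le2\sqrt s\|z\|$.

Apply (15) with $z$ rescaled to have norm $\|h\|$, and use (14) for the data error. This yields

$$
\|z\|\le\Big(1-\frac1\kappa+8\theta\sqrt s+16\theta^2s\Big)\|h\|+\frac{2\delta}b\le\Big(1-\frac1{2\kappa}\Big)\|h\|+\frac{2\delta}b.
$$

The same bound is immediate if $h=0$ or $z=0$. Iterating it proves the assertion. ∎

### 3.3. Random samples

**Theorem 3.3.** *Let $M$ satisfy (3). Let $m\le N$, let $t_1,\dots,t_m$ be independent and uniform on $\mathbb T$, and let $\mu_j=1/m$.*

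*(i) Fix $x^\dagger\in\mathbb R^d$. If*

$$
m\ge C\kappa^2s\log^6N,
$$

*then, with probability at least $1-N^{-\log N}$, the design is $s$-admissible at $(M,x^\dagger)$.*

*(ii) Suppose in addition that $M'$ is $L$-Lipschitz, and let $R>0$. If*

$$
m\ge C\kappa^2s^2\log^5N\,\log\big(N(1+LR/b)\big),
$$

*then, with the same probability, the design is $s$-admissible at $(M,x^\dagger)$ simultaneously for all $s$-sparse $x^\dagger\in B_R$.*

On these events, Theorem 3.2 holds for all starting points and all data errors, including errors that depend on the sampling times.

*Proof.* (i) Put

$$
v_h=b^{-1}\Pi_N\big(M(f_{x^\dagger}+f_h)-M(f_{x^\dagger})\big).
$$

For $h\ne0$, take $\rho=\sqrt2\|h\|_1$ and $u=f_h/\rho\in\mathcal U$. Then $v_h=\rho\,\Pi_N[Q_\rho(f_{x^\dagger},u)]$. Consequently, for all $h,z$,

$$
v_h\pm f_z\in\sqrt2\Lambda_Nn_1\,\mathcal G(M,x^\dagger),\qquad\|v_h\pm f_z\|\le n_2.
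$$

Apply Lemmas 2.1 and 2.3 with $H=C\log^2N$. The assumption on $m$ ensures that

$$
72\sqrt2\,\Lambda_N\lceil\log_2m\rceil\sqrt{H/m}\le\theta. \tag{17}
$$

With the stated probability, therefore,

$$
\big|\|v_h\pm f_z\|_\mu-\|v_h\pm f_z\|\big|\le\theta n_1\qquad\text{for all }h,z.
$$

Taking $h=0$ gives (14). The squared norms differ by at most $\theta n_1(2n_2+\theta n_1)$, so polarization gives

$$
|\langle v_h,f_z\rangle_\mu-\langle v_h,f_z\rangle|\le\theta n_1n_2+\tfrac12\theta^2n_1^2. \tag{18}
$$

The left side of (15) equals $\langle f_h,f_z\rangle-\langle v_h,f_z\rangle_\mu$. Since $\Pi_N$ is an orthogonal projection fixing $f_h$, inequality (7) gives $\|f_h-v_h\|\le(1-1/\kappa)\|h\|$. Together with (18), this proves (15).

(ii) We have $Q_\rho(w,\xi)=b^{-1}\int_0^\xi M'(w+\rho v)\,dv$. This function is $(L/b)$-Lipschitz in $w$, uniformly in $\rho$ and $\xi$. Replacing $x^\dagger$ by $x'$ thus changes each member of $\mathcal G(M,x^\dagger)$ uniformly by at most $\sqrt2(L/b)\|x^\dagger-x'\|_1$.

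A net of at most $d^s(1+8LR/(b\varepsilon))^s$ of the $s$-sparse vectors in $B_R$ makes this change at most $\varepsilon/2$. By Lemma 2.3, the union of the classes $\mathcal G(M,x^\dagger)$ over all $s$-sparse $x^\dagger\in B_R$ has entropy

$$
H=Cs\log N\,\log\big(N(1+LR/b)\big).
$$

Condition (17) holds with this $H$, and the proof of (i) applies to the union. ∎

### 3.4. Samples taken in bursts

In this subsection, $X$ consists of the coefficient vectors of signals of degree at most $N/2$. The filter is still $\Pi_N$. For large $N$, put

$$
k=\lceil2\log_2d\rceil,\qquad n=\lfloor N/(2k)\rfloor,\qquad\chi=K_{n,k}/\|K_{n,k}\|_{L^1}.
$$

Choose independent uniform centers $c_1,\dots,c_J\in\mathbb T$. The *burst design* has times and weights

$$
t_{j,i}=c_j+\frac{2\pi i}d,\qquad\mu_{j,i}=\frac{\chi(2\pi i/d)}{Jd},\qquad1\le j\le J,\quad|i|\le\lceil d/n\rceil.
$$

It has $O(J\log N)$ samples.

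**Theorem 3.4.** *Let $C\kappa^2s\log^4N\le J\le N$. With probability at least $1-N^{-\log N}$, the burst design is $s$-admissible at $(M,x^\dagger)$ simultaneously for all $x^\dagger\in X$ and all $M$ satisfying (3).*

*Proof.* Apply Lemma 2.1 to $\mathcal U$ and the points $c_j$. Translating a signal preserves its $L^2$ norm and increases the $\ell_1$ norm of its coefficients by a factor of at most $\sqrt2$. With the stated probability, we therefore have

$$
\Big|\Big(\frac1J\sum_jf_z(c_j+t)^2\Big)^{1/2}-\|z\|\Big|\le\frac\theta2\|z\|_1\qquad\text{for all }z,t.
$$

Let $W=J^{-1}\sum_j\chi(\cdot-c_j)\ge0$, and write $\langle g,g'\rangle_W=\int gg'W$. Averaging over $t$ with density $\chi$ gives

$$
\big|\|f_z\|_W-\|z\|\big|\le\tfrac12\theta\|z\|_1. \tag{19}
$$

This event does not depend on $M$ or $x^\dagger$.

Temporarily extend every burst to all $|i|\le N$. Quadrature at $d$ equispaced points is exact up to degree $2N$, and $\chi$ has degree at most $N/2$. Thus the extended weights sum to $1$, and the extended weighted sum of $f_z^2$ equals $\|f_z\|_W^2$. In particular, $\|f_z\|_\mu\le\|f_z\|_W$, which proves (14).

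Put $g_h=b^{-1}(M(f_{x^\dagger}+f_h)-M(f_{x^\dagger}))$. The extended weighted sum of $(\Pi_Ng_h)f_z$ equals

$$
\int(\Pi_Ng_h)f_zW=\langle g_h,f_z\rangle_W,
$$

because $f_zW$ has degree at most $N$. By (6), $\|K_{n,k}\|_{L^1}\ge1/d$. By (9), the added samples therefore have total weight at most $d\,4^{-k}\le d^{-3}$. Since our assumptions imply $d\ge1/\theta$,

$$
|\langle\Pi_Ng_h,f_z\rangle_\mu-\langle g_h,f_z\rangle_W|\le2d^{-3}\Lambda_N\|h\|_1\|z\|_1\le\tfrac12\theta^2n_1^2.
$$

Polarization of (19) gives

$$
|\langle h,z\rangle-\langle f_h,f_z\rangle_W|\le\tfrac12\theta n_1n_2+\tfrac18\theta^2n_1^2.
$$

Finally, the pointwise bound (7) and (19) give

$$
\begin{aligned}
\langle f_h-g_h,f_z\rangle_W&\le(1-1/\kappa)\|f_h\|_W\|f_z\|_W\\
&\le(1-1/\kappa)\|h\|\|z\|+\tfrac12\theta n_1n_2+\tfrac14\theta^2n_1^2.
\end{aligned}
$$

Adding the last three estimates proves (15). ∎

## 4. A quadratic lower bound

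We now show that the difference between the two parts of Theorem 3.3 is unavoidable, for any reconstruction method and any non-affine $M$.

The construction has two ingredients. A bump made of about $\sqrt m$ frequencies can be placed so that only about $\sqrt m$ samples see it. A second signal, also with about $\sqrt m$ frequencies, can then adjust the local gain of $M$ so that the filtered response to the bump nearly vanishes at each of those samples. The next lemma shows that a zero response is possible even though $M$ is strictly increasing.

**Lemma 4.1.** *Let $M$ satisfy (3) and not be affine. There are an integer $r\ge1$, a real trigonometric polynomial $q$ of degree at most $r/2$, and $\xi_0>0$ with the following property. For every $\xi\in[0,\xi_0]$ there is $\lambda\in[0,1]$ such that*

$$
\Pi_r[M(\lambda q+\xi)-M(\lambda q)](0)=0. \tag{20}
$$

*Proof.* Convolve $M'$ with a smooth, compactly supported probability density, chosen so that the result $G$ is not constant. Then $G$ is smooth and Lipschitz, and $a\le G\le b$. A bounded nonconstant function is not a polynomial, so $G'''(w_0)\ne0$ for some $w_0$. Expand

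$$
G(w_0+\alpha\cos\psi)=\sum_lc_le^{il\psi},\qquad c_l=c_{-l}\in\mathbb R.
$$

Since $c_3=G'''(w_0)\alpha^3/48+o(\alpha^3)$, we can fix $\alpha$ with $c_3\ne0$.

Let $\vartheta$ be a smooth, odd, real function on $\mathbb T$, and put

$$
q_J(t)=w_0+\alpha\cos(Jt+\vartheta(t)).
$$

The smooth function $G(w_0+\alpha\cos(\psi+\vartheta(t)))$ on $\mathbb T^2$ has absolutely summable Fourier coefficients $c_l\widehat{e^{il\vartheta}}(n)$. The number $\Pi_{3J}[G(q_J)](0)$ is their sum over $|lJ+n|\le3J$. By dominated convergence,

$$
\lim_{J\to\infty}\Pi_{3J}[G(q_J)](0)=\sum_{|l|\le2}c_l+2c_3\operatorname{Re}\sum_{n\le0}\widehat{e^{3i\vartheta}}(n). \tag{21}
$$

The sums $\sum_{n=1}^{n_0}n^{-1}\sin nt$ are bounded by $2$ in absolute value, so we may take

$$
\vartheta(t)=\pm\frac13\arcsin\Big(\frac14\sum_{n=1}^{n_0}\frac{\sin nt}n\Big).
$$

The even function $\cos3\vartheta$ contributes $\frac12(1+\int\cos3\vartheta)\in[0,1]$ to the last sum in (21). The function $i\sin3\vartheta$ contributes $\mp\frac18\sum_{n=1}^{n_0}n^{-1}$. A suitable sign and a large $n_0$ therefore make (21) negative.

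Let $\widetilde q_J=\Pi_{\lfloor3J/2\rfloor}q_J$. Smoothness of $e^{i\vartheta}$ gives $\|\widetilde q_J-q_J\|_\infty=O(1/J)$, while $\Lambda_{3J}=O(\log J)$. For a large $J$ and $r=3J$, we conclude that $\Pi_r[G(\widetilde q_J)](0)<0$. Since $G>0$, the polynomial $\widetilde q_J$ is not constant.

The function $G$ is an average of translates of $M'$. By Fubini's theorem, there is a constant $w$ such that $q=\widetilde q_J-w$ satisfies

$$
\Pi_r[M'(q)](0)<0.
$$

Preimages of null sets under a nonconstant trigonometric polynomial are null. Thus $M$ is differentiable at $q(t)$ for almost every $t$. By dominated convergence, the left side of (20) is negative for $\lambda=1$ and all sufficiently small $\xi>0$. For $\lambda=0$ it equals $M(\xi)-M(0)>0$. The intermediate value theorem gives (20), and the case $\xi=0$ is trivial. ∎

**Theorem 4.2.** *Let $M$ satisfy (3) and not be affine. Let $m\ge\max\{2,\log N\}$, and let $t_1,\dots,t_m$ have mutual distances at least $\Delta$ on $\mathbb T$, where $N\Delta\ge C_M$. Then there are distinct vectors $x,x'$, each with at most $C_M\sqrt{m\log N}$ nonzero entries, such that*

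$$
\|F(x)-F(x')\|_\infty\le C_M\frac{m^{3/2}\log N}{N\Delta}\,\|x-x'\|. \tag{22}
$$

*Both signals have degree at most $N/2$, and $\|x\|_1,\|x'\|_1\le C_Mm$.*

*Proof.* Take $r,q,\xi_0$ from Lemma 4.1, and put

$$
\omega=\lfloor N/(r+\tfrac12)\rfloor,\qquad\Omega=\lceil9/\Delta\rceil.
$$

We have $m\Delta\le2\pi$. With a sufficiently large constant in the assumption on $N\Delta$, it follows that

$$
\Omega\le\omega/4,\qquad\omega\ge4r+2,\qquad6m\le N.
$$

*Step 1: the bump.* Let $k=\lceil\log N\rceil\le m$ and $n=\lceil\sqrt{m/k}\rceil+1$. Then $kn\le3\sqrt{mk}\le3m$. By averaging, there is a point $t_0$ such that the set

$$
I=\{j:\operatorname{dist}(t_j,t_0)<2\pi/n\}
$$

has at most $2m/n\le2\sqrt{mk}$ elements. Put $u=\xi_0K_{n,k}(\cdot-t_0)$. This polynomial has at most $2kn+1\le7\sqrt{mk}$ coefficients. By (9) and the Cauchy–Schwarz inequality,

$$
0\le u\le\xi_0,\qquad\|u\|\ge\frac{\xi_0}{\sqrt{7m}},\qquad u(t_j)\le\xi_04^{-k}\le\frac{\xi_0}N\quad(j\notin I). \tag{23}
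$$

*Step 2: sparse interpolation.* By (9), the off-diagonal entries in each row of the matrix $(K_{\Omega,1}(t_i-t_j))_{i,j\in I}$ sum to at most

$$
2\sum_{l\ge1}\Big(\frac\pi{\Omega\Delta l}\Big)^2<\frac12.
$$

The diagonal entries equal $1$. Each translate of $K_{\Omega,1}$ has coefficient $\ell_1$ norm at most $1$. Hence any real values bounded by $1$ at the points $t_j$, $j\in I$, have an interpolant of degree at most $\Omega$ with coefficient $\ell_1$ norm at most $2|I|$. A basic optimal solution of the linear program minimizing this norm has at most $|I|$ nonzero coefficients.

For $j\in I$, choose $\lambda_j$ so that (20) holds with $\xi=u(t_j)$. Interpolate, in the manner just described, each of the at most $r+1$ real Fourier coefficients of $\psi\mapsto\lambda_jq(\psi-\omega t_j)$. We obtain a real polynomial $Z(t,\psi)$, of degree at most $\Omega$ in $t$ and $r/2$ in $\psi$, with

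$$
Z(t_j,\psi)=\lambda_jq(\psi-\omega t_j)\qquad(j\in I). \tag{24}
$$

Both its number of nonzero coefficients and their $\ell_1$ norm are at most $C_M|I|$. Define $x,x'$ by

$$
f_x(t)=Z(t,\omega t),\qquad f_{x'}=f_x+u.
$$

The sparsity and $\ell_1$ bounds in the theorem follow. Also $\deg f_x\le r\omega/2+\Omega\le N/2$ and $\deg u\le3m\le N/2$.

*Step 3: the filter.* Put

$$
Y(t,\psi)=M(Z(t,\psi)+u(t))-M(Z(t,\psi)).
$$

Its Lipschitz constant on $\mathbb T^2$ is at most $C_M(m\Omega+kn)\le C_Mm/\Delta$. We claim that, uniformly in $t$,

$$
\big|\Pi_N[Y(\cdot,\omega\,\cdot)](t)-\Pi_r[Y(t,\cdot)](\omega t)\big|\le C_M\frac{m\log N}{N\Delta}. \tag{25}
$$

Our choice of $\omega$ gives $(r+\frac14)\omega\le N<(r+\frac34)\omega$. For integers $p,l$ with $|p|\le\omega/4$, the inequality $|p+l\omega|\le N$ is therefore equivalent to $|l|\le r$. Thus the two expressions in (25) agree when $Y$ is replaced by any trigonometric polynomial of degree at most $\omega/4$ in its first variable.

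By Jackson's theorem, such a polynomial approximates $Y$ uniformly within $C_Mm/(\Delta\omega)$. The two operations in (25) have uniform operator norms at most $\Lambda_N$ and $\Lambda_r$. This proves (25).

At $t=t_j$, the first expression in (25) equals $F(x')_j-F(x)_j$. For $j\in I$, the second expression vanishes by (20) and (24). For $j\notin I$, its modulus is at most $\Lambda_rb\xi_0/N$ by (23). Hence

$$
\|F(x')-F(x)\|_\infty\le C_M\frac{m\log N}{N\Delta}.
$$

Since $\|x'-x\|=\|u\|\ge\xi_0/\sqrt{7m}$, estimate (22) follows. ∎

**Corollary 4.3.** *Let $M$ satisfy (3) and not be affine. Let $N$ be sufficiently large in terms of $M$, let $\log N\le m\le N^{1/10}$, and let the sampling times be independent and uniform. With probability at least $1-1/m$, the following holds. If some map $\mathcal R:\mathbb R^m\to\mathbb R^d$ and some $K<\sqrt N$ satisfy*

$$
\|\mathcal R(y)-x\|\le K\|y-F(x)\|_\infty \tag{26}
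$$

*for all $y$ and all $s$-sparse $x$ with $\|x\|_1\le C_Mm$, then*

$$
m\ge c_M\frac{s^2}{\log N}.
$$

*Proof.* By a union bound over pairs, the times are $m^{-3}$-separated with probability at least $1-1/m$. Theorem 4.2 then applies, and the factor in (22) is at most $C_Mm^{9/2}N^{-1}\log N\le N^{-1/2}$.

Suppose that $s\ge C_M\sqrt{m\log N}$, so that both $x$ and $x'$ are $s$-sparse. Take $y=F(x)$. Applying (26) to $x$ gives $\mathcal R(y)=x$. Applying it to $x'$ then gives $\|x-x'\|\le KN^{-1/2}\|x-x'\|$, a contradiction. ∎

Under the assumptions of Theorem 3.3(ii), the limit of Algorithm 3.1 with $x^0=0$ and $\rho_0=2R$ satisfies (26) for all $s$-sparse $x\in B_R$, with $K=96/a$. So for non-affine $M$ with Lipschitz derivative, in the range of Corollary 4.3, the number of random samples needed for all signals is $s^2$ up to logarithmic factors and constants depending on $M$.

## 5. Conclusions

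We have extended the Landau–Miranker theorem to frequency-sparse signals sampled far below the Nyquist rate. Under (3), an explicit projection method converges globally and linearly to the signal itself, from a number of random samples nearly proportional to the sparsity. It needs no derivative of $M$, no prescribed $\ell_1$ radius and no noise level.

The nonlinearity does have a cost that is absent from linear compressed sensing. In the range of Corollary 4.3, every non-affine $M$ forces about $s^2$ random samples if they are to serve all signals stably. Short bursts at the Nyquist spacing remove this cost for signals of degree at most $N/2$.

Our results require $M$ to be known and increasing, with a positive lower slope. They do not cover hard clipping or the smoothed modulus used in the experiments of [10], and they make no claim about the iteration (2). We have not optimized the constants or the powers of $\log N$, and we report no numerical experiments.

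## REFERENCES

[1] B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.*, 18 (2008), 1848–1869.

[2] T. Blumensath, Compressed sensing with nonlinear observations and related nonlinear optimization problems, *IEEE Trans. Inform. Theory*, 59 (2013), 3466–3474.

[3] E. J. Candès, J. Romberg and T. Tao, Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information, *IEEE Trans. Inform. Theory*, 52 (2006), 489–509.

[4] I. Daubechies, M. Fornasier and I. Loris, Accelerated projected gradient method for linear inverse problems with sparsity constraints, *J. Fourier Anal. Appl.*, 14 (2008), 764–792.

[5] J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.*, 95 (1985), 21–31.

[6] T. G. Dvorkind, Y. C. Eldar and E. Matusiak, Nonlinear and nonideal sampling: Theory and methods, *IEEE Trans. Signal Process.*, 56 (2008), 5874–5890.

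[7] M. Ehler, M. Fornasier and J. Sigl, Quasi-linear compressed sensing, *Multiscale Model. Simul.*, 12 (2014), 725–754.

[8] M. Genzel and A. Stollenwerk, A unified approach to uniform signal recovery from nonlinear observations, *Found. Comput. Math.*, 23 (2023), 899–972.

[9] E. T. Hale, W. Yin and Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence, *SIAM J. Optim.*, 19 (2008), 1107–1130.

[10] D. Han, Z. Jia, Y. Song and D. Z. W. Wang, An efficient projection method for nonlinear inverse problems with sparsity constraints, *Inverse Probl. Imaging*, 10 (2016), 689–709.

[11] I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, Springer, 2017, 163–179.

[12] S. M. Kakade, A. T. Kalai, V. Kanade and O. Shamir, Efficient learning of generalized linear and single index models with isotonic regression, *Advances in Neural Information Processing Systems*, 24 (2011).

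[13] H. J. Landau and W. L. Miranker, The recovery of distorted band-limited signals, *J. Math. Anal. Appl.*, 2 (1961), 97–104.

[14] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, 35 (1990), 454–466.

[15] S. Oymak, B. Recht and M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory*, 64 (2018), 4129–4158.

[16] Y. Plan and R. Vershynin, The generalized Lasso with non-linear observations, *IEEE Trans. Inform. Theory*, 62 (2016), 1528–1537.

[17] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.*, 61 (2008), 1025–1045.

[18] Q. Sun and W.-S. Tang, Nonlinear frames and sparse reconstructions in Banach spaces, *J. Fourier Anal. Appl.*, 23 (2017), 1118–1152.

[19] G. Teschke and C. Borries, Accelerated projected steepest descent method for nonlinear inverse problems with sparsity constraints, *Inverse Problems*, 26 (2010), 025007.

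[20] J. Yi and G. Tan, Nonlinear compressed sensing based on composite mappings and its pointwise linearization, preprint, arXiv:1506.02212, 2015.
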